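# A Sharp Walk-Length Threshold for Non-convolutional Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The *random walk with unifying memory* (RUM) network of Wang and Cho replaces message passing by one average over independently anonymized random walks. We determine how long these walks must be to imitate convolution. Consider graphs with at most $n$ nodes and $m$ edges, where $n\le m\le n^2/2$, and message-passing networks of fixed depth $T\ge2$ whose last layer averages bounded messages. For a single RUM module with unbiased walks and an unrestricted encoder, the worst-case threshold is
$$l^\star=2(T-1)\,m\ln n .$$
At length $(1+\varepsilon)l^\star$, $O(1/\varepsilon)$ walks approximate the output at any given node. At length $(1-\varepsilon)l^\star$, even $\exp(n^{\varepsilon/11})$ walks can fail to tell output $0$ from output $1$, on graphs without features. Changing the sampler saves little. Against three layers with binary features, polynomially many runs of any adaptive sampler that probes one edge at a time need $m/\operatorname{polylog}n$ probes per run.

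## 1 Introduction: the price of removing convolutions

A convolutional graph neural network (GNN) pools over neighborhoods in every layer, and its expressiveness is bounded by the Weisfeiler–Lehman (WL) test [2]. RUM [1] pools only once. It samples $k$ walks of length $l$ at a node, encodes the features and repetitions along each walk, and averages the encodings. Wang and Cho argue that RUM exceeds the WL test once the walks are slightly longer than the number of nodes. They also note that its cost, proportional to $kl$ per node, does not involve the number of edges. Two questions separate these statements.

**Can number replace length?** The expressiveness argument uses the exact average over all walks, while the cost counts sampled walks. One might hope that short walks suffice as long as polynomially many are drawn.

**Can a better sampler help?** Wang and Cho suspect that dense graphs cause high variance, and they propose studying non-backtracking and biased walks. One might hope that such walks remove any hidden dependence on the number of edges.

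**Main contributions: matching bounds at constant depth.** In the worst case, both hopes fail against very shallow networks. The table summarizes our results for fixed $T$ and $\varepsilon$, and large $n$. In its first two rows, "above" and "below" mean by a factor $1\pm\varepsilon$.

| Target at a node | Sampler | Critical length | Above it | Below it |
|---|---|---|---|---|
| $T\ge2$ layers, the last a bounded mean | unbiased | $2(T-1)m\ln n$ | $O(1/\varepsilon)$ walks suffice | $\exp(n^{\varepsilon/11})$ walks fail |
| exact $T$-round WL color | unbiased | $2Tm\ln n$ | $O(1/\varepsilon)$ walks suffice | $n^{\varepsilon/3}$ walks fail |
| three layers, binary features | best edge-probing rule | $m$, up to $\operatorname{polylog}n$ | one run suffices | polynomially many runs fail |

Two convolutional layers send $4m$ messages and produce outputs at all nodes. To reproduce one of those outputs with polynomially many unbiased walks, RUM can need $(2-o(1))m\ln n$ steps in each walk.

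## 2 Related works: what walks can and cannot see

**Walk-based GNNs.** Micali and Zhu [3] introduced anonymous experiments. They bounded the number and length of experiments needed to reconstruct a ball of a Markov process up to isomorphism. Kim et al. [4] prove universality for walks longer than the cover time, with a local version that uses restarts.

The closest lower bound is due to Tönshoff et al. [5]. They give WL-distinguishable graphs on which walks of linear length have exponentially close laws. Their example rests on the difficulty of crossing a long path, so message passing also needs many rounds on it. Ito et al. [6] show that partial coverage makes walk models without anonymous encodings weaker than message passing.

Our examples are separated by two layers. They remain hard for fully anonymized walks that miss only a vanishing fraction of the informative edges, and the resulting length bound has the optimal leading constant.

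**Moment matching.** Integer sets with equal power sums are the subject of the Prouhet–Tarry–Escott problem, and we use the classical pigeonhole construction (see [7]). Moment matching is a standard source of sampling lower bounds [8], and related polynomial methods govern the learning of binomial mixtures [9]. Gandikota et al. [10] construct degree sequences with many equal moments, in a model with random vertex deletions.

Equal moments alone do not give our result, because one long walk observes all neighbors jointly and almost completely. We handle this by padding, together with the reduction from noisy observation to random probing used by Duc et al. [11] in cryptography.

**Other borrowed tools.** The upper bound uses Awerbuch's ball growing [12] and standard electrical-network identities [14]. Concealing a few informative edges among many others is a familiar device in property testing (see [13]).

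## 3 Architecture: sampled RUM and its convolutional target

**Walks and views.** An unbiased walk $w=(w_0,\dots,w_l)$ starts at $w_0=v$ and repeatedly moves to a uniformly random neighbor. Its *view* $\omega(w)$ consists of the sequence of node features and the sequence of anonymous names, where nodes are named in order of first appearance. Reading the view backwards, so that it ends at $v$, changes nothing below. The view determines the *trace*, which is the rooted graph of traversed edges.

**RUM.** For an encoder $h$, the exact node and graph representations and the sampled node representation are
$$\psi(v)=\mathbb E\,h(\omega(w)),\qquad \Psi(G)=\sum_v\psi(v),\qquad \hat\psi(v)=\frac1k\sum_{i=1}^k h(\omega(w^i)).$$
The walks $w^i$ are independent. A decoder turns $\hat\psi(v)$ into a prediction.

**Mean networks.** Let $c_t(g)$ be the WL color of node $g$ after $t$ rounds. Thus $c_0(g)$ is its feature, and $c_{t+1}(g)$ consists of $c_t(g)$ and the multiset of its neighbors' colors $c_t$. A *$T$-layer mean network* is a function
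$$\Phi(G,v)=\frac1{\deg v}\sum_{g\sim v}\chi(c_{T-1}(g)),\qquad 0\le\chi\le1 .$$
This covers any $T-1$ message-passing layers followed by a mean of bounded messages. In our lower bounds, the first $T-1$ layers are plain sums over neighbors and $\chi$ tests membership in a finite set of integers.

## 4 Theory: many short walks cannot replace a long one

Our assumptions parallel those of [1].

**Assumption 1.** The encoder and decoder are arbitrary functions. With a one-hot encoder, the decoder therefore receives the whole multiset of views.

**Assumption 2.** Graphs are simple, connected and undirected, with between $2$ and $n$ nodes and at most $m$ edges, where $n\le m\le n^2/2$. Features come from a finite alphabet.

In §4.1 and §4.2, $\varepsilon\in(0,1)$ is fixed, $n$ is sufficiently large, $T\le n^{\varepsilon/100}$, and walks are unbiased. We say that $k$ walks *cannot distinguish* two rooted graphs if the joint laws of their views have total variation distance $o(1)$ as $n\to\infty$. In that case no decoder guesses which of the two it was given with average success probability above $1/2+o(1)$.

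### 4.1 A few walks suffice above the threshold

**Theorem 3 (Upper bound).** *Fix $\delta>0$. Let $T\ge2$, $l\ge(1+\varepsilon)\,2(T-1)m\ln n$ and $k=\lceil15/\varepsilon\rceil$. For every $T$-layer mean network $\Phi$ there is a RUM whose output, on each rooted graph $(G,v)$, is within $\delta$ of $\Phi(G,v)$ with probability at least $0.9$.*

The decoder selects the walk that returns to $v$ most often and evaluates $\Phi$ on its trace. A union bound over edges would prove the theorem with $\ln m$ in place of $\ln n$, losing up to a factor of two. To obtain the correct constant, Appendix B.1 divides most edges into groups of small resistance diameter. A group of $s$ edges then costs only $O(\sqrt s)$ in the union bound.

### 4.2 Stretched-exponentially many walks fail below it

**Theorem 4 (Lower bound).** *Let $T\ge2$. There are a $T$-layer mean network $\Phi$ and featureless rooted graphs with $\Phi(G_A,v)=1$ and $\Phi(G_B,v)=0$ that $k$ walks of length $l$ cannot distinguish whenever*
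$$l\le(1-\varepsilon)\,2(T-1)m\ln n\qquad\text{and}\qquad k\le\exp(n^{\varepsilon/11}).$$

Each neighbor of the root counts leaves at distance $T-1$. The two graphs have disjoint sets of counts with many equal moments. Below the threshold, a walk misses enough leaves to blur each count. We show that its view can then be simulated from a few hidden bits, whose joint law is the same in both graphs. The proof is in Appendix B.2.

The same construction has three further consequences, proved in Appendix B.3.

**Corollary 4.1 (The WL test).** *Let $T\ge1$. If $l\ge(1+\varepsilon)2Tm\ln n$, then $\lceil15/\varepsilon\rceil$ walks recover $c_T(v)$ with probability at least $0.9$. If $l\le(1-\varepsilon)2Tm\ln n$, then $n^{\varepsilon/3}$ walks cannot distinguish some pair of featureless rooted graphs with different colors $c_T(v)$.*

By Theorem 4, raising the number of walks from a constant to $\exp(n^{o(1)})$ can at best replace $T$ by $T-1$ in this threshold.

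**Corollary 4.2 (Graph representations).** *There are two featureless graphs with different degree histograms such that, for every $l\le(1-\varepsilon)2m\ln n$ and every encoder with values in $[-1,1]$,*
$$|\Psi(G_A)-\Psi(G_B)|\le\exp(-n^{\varepsilon/11}).$$

One WL round separates these graphs. The corollary does not assert that their exact representations coincide. It shows that at the walk length proposed in [1], and well beyond it, any separation has a stretched-exponentially small margin.

**Corollary 4.3 (An explicit hard task).** *Suppose that the degrees of the neighbors of $v$ are promised to be all even or all odd, in a featureless graph. Deciding which with probability $2/3$, from walks of length $l\le(1-\varepsilon)2m\ln n$, requires $n^{\Omega_\varepsilon(\log n)}$ walks in the worst case.*

### 4.3 Changing the sampler saves little

In a *probing run*, every node receives a fresh uniformly random numbering of its incident edges, called *ports*. Initially only $v$ is discovered. A *probe* selects a discovered node and one of its ports. It discovers the other endpoint and returns that endpoint's anonymous name and port number. For each discovered node, the run also sees its feature, its degree, and the degree behind each of its ports.

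A *sampler* chooses probes adaptively, with unlimited computation and with access to the transcripts of its earlier runs. This model includes non-backtracking walks, restarts and degree-biased walks [4]. On bipartite graphs it also includes node2vec walks [15].

**Theorem 5 (All probing samplers).** *Let $r$ be a sufficiently large integer and $n\ge r^{13}$. There are a three-layer mean network and two bipartite rooted graphs with binary features, on which it outputs $1$ and $0$, with the following property. For every sampler making at most $e^r$ runs of at most $m/r^{17}$ probes each, the two laws of the full transcript have total variation distance at most $e^{-r}$.*

The proof is in Appendix B.4. Taking $r=\Theta(\log n)$ gives the last row of the table, since a single run of $m$ probes reads the entire graph.

On dense graphs, three layers are necessary for this conclusion. A run of $n$ probes can read the neighborhood of a random neighbor, so a constant number of such runs approximates any two-layer mean network to fixed accuracy.

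## 5 Conclusions

A single RUM module with unbiased walks imitates $T$-layer mean networks from length $(2+o(1))(T-1)m\ln n$ onward. For fixed $T\ge2$, neither a stronger encoder nor $\exp(n^{o(1)})$ samples improves the constant. From three layers on, nearly linear dependence on $m$ persists for every probing sampler with polynomially many runs.

**Limitations.** *Worst case.* The results concern constructed graphs and do not predict benchmark performance. The upper bound assumes an unrestricted encoder and decoder.

*One pooling step.* The lower bounds apply to the architecture as defined in [1], and stacking modules can evade them. For example, $p=\Pr(w_2=w_0)\ge1/n$ and $\Pr(w_2=w_0,\,w_3=w_1)=p/\deg w_0$. Polynomially many three-step walks therefore recover every degree. A second module that pools these degrees over neighbors then separates the pair of Theorem 4 for $T=2$.

*Richer access.* Theorem 5 does not cover samplers that see neighbors' features, or all edges among visited nodes, without probing.

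**Future directions.** We have not optimized the exponents $\varepsilon/11$ and $17$. For exact WL colors with polynomially many walks and $T\ge2$, our bounds leave the leading constant between $2(T-1)$ and $2T$.

## A Additional technical details

### A.1 Local times

We embed the walk in continuous time by letting it cross each incident edge at rate one. Its sequence of jumps is the unbiased walk. Let $L_x$ be the time spent at $x$, let $\tau_x(u)$ be the moment at which $L_x$ reaches $u$, and let $\rho(x,y)$ be effective resistance.

We use the following standard facts [14].

- Resistance is a metric, is at most graph distance, and does not increase when edges are added.
- The resistances of the edges sum to $|V|-1$ (Foster's theorem).
- The expected number of steps to return to $x$ is $2|E|/\deg x$.
- An excursion from $x$ visits $y\ne x$ with probability $1/(\rho(x,y)\deg x)$.

Write $\rho=\rho(x,y)$. By the last fact, a walk from $y$ spends an exponential time of mean $\rho$ at $y$ before hitting $x$. From any other start, this time is stochastically no larger.

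For a walk from $x$, the value of $L_y$ at $\tau_x(u)$ is therefore a sum of $\operatorname{Poisson}(u/\rho)$ independent exponentials of mean $\rho$. Hence
$$\mathbb E e^{-\theta L_y}=\exp\Big(-\frac{u\theta}{1+\theta\rho}\Big),\qquad\theta>-1/\rho. \tag{1}$$
Markov's inequality with $1+\theta\rho=\sqrt{u/a}$ gives
$$\left.\begin{aligned}&\Pr(L_y\le a)&&(0\le a<u)\\&\Pr(L_y\ge a)&&(a>u)\end{aligned}\right\}\le\exp\Big(-\frac{(\sqrt u-\sqrt a)^2}{\rho}\Big), \tag{2}$$
where $a=0$ follows by a limit.

### A.2 Arrays whose row sums are hidden

Two multisets $A,B$, each consisting of $N\ge1$ integers from $\{0,\dots,R\}$, are *$r$-balanced* if they share no element and
$$\sum_{\alpha\in A}\alpha^j=\sum_{\alpha\in B}\alpha^j\qquad(1\le j\le r).$$

**Lemma 6 (Classical).** *For large $r$, an $r$-balanced pair exists with $N\le R=\lceil2r^2\log_2r\rceil$.*

*Proof.* The cardinality and first $r$ power sums of a subset of $\{1,\dots,R\}$ take at most $(R+1)^{(r+1)(r+2)/2}$ joint values. The binary logarithm of this number is $(1+o(1))r^2\log_2r<R$. Two distinct subsets therefore have the same values. Remove their intersection from both. ∎

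Fix an integer $b\ge1$. Consider binary arrays with $N$ rows, $R$ *blocks* per row, and $2b+1$ *cells* per block. Define a distribution $\mathcal D_A$ on such arrays.

1. Assign the elements of $A$ to the rows in uniformly random order.
2. In a row assigned $\alpha$, declare a uniformly random set of $\alpha$ blocks *heavy* and the others *light*.
3. Independently place $b+1$ ones in each heavy block and $b$ ones in each light block, uniformly at random.

The multiset of row sums is always $Rb+A$. Define $\mathcal D_B$ in the same way.

**Lemma 7 (One block).** *If $U\ge1$ specified cells are hidden, the laws of the visible cells in a heavy and in a light block have total variation distance at most $3/\sqrt{\min(U,b)}$.*

*Proof.* Hiding more cells cannot increase the distance, so assume $U\le b$. Put $M=2b+1-U>b$. A visible pattern with $y$ ones has probability $\binom U{b-y}/\binom{2b+1}b$ in a light block and $\binom U{b+1-y}/\binom{2b+1}b$ in a heavy block.

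There are at most $\binom M{\lfloor M/2\rfloor}$ patterns for each $y$. By unimodality,
$$\sum_{j\in\mathbb Z}\Big|\binom Uj-\binom U{j+1}\Big|=2\binom U{\lfloor U/2\rfloor}.$$
Since $2^s/(2\sqrt s)\le\binom s{\lfloor s/2\rfloor}\le2^s/\sqrt s$ for $s\ge1$, the distance is at most
$$\frac{\binom M{\lfloor M/2\rfloor}\binom U{\lfloor U/2\rfloor}}{\binom{2b+1}b}\le2\sqrt{\frac{2b+1}{MU}}\le\frac3{\sqrt U}.\qquad∎$$

**Lemma 8 (All blocks).** *Let $A,B$ be $r$-balanced. Suppose that $j\le r$ specified blocks are shown in full. Suppose that every other block passes through an independent channel whose heavy and light output laws are at distance at most $\eta\le1$. Then the observations under $\mathcal D_A$ and $\mathcal D_B$ are at total variation distance at most*
$$\Pr\big(\operatorname{Bin}(NR,\eta)>r-j\big).$$

*Proof.* Take a set of at most $r$ blocks, with $s_i$ of them in row $i$. Write $A=\{\alpha_1,\dots,\alpha_N\}$ and let $(z)_s$ denote the falling factorial. These blocks are all heavy with probability
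$$\frac1{N!}\sum_{\pi\in S_N}\prod_{i=1}^N\frac{(\alpha_{\pi(i)})_{s_i}}{(R)_{s_i}}.$$
This is a symmetric polynomial of degree at most $r$, so it is a polynomial in the first $r$ power sums. It is therefore unchanged when $A$ is replaced by $B$. By inclusion–exclusion, the heavy indicators of any $r$ or fewer blocks have the same joint law under both distributions.

Two laws $P_0,P_1$ at distance at most $\eta$ can be written as $P_\xi=(1-\eta)Q+\eta Q_\xi$, with a common $Q$. So each channel can be simulated by consulting the block's indicator $\xi$ with probability $\eta$, and otherwise drawing from $Q$. The $j$ specified blocks are always consulted.

The set of consulted blocks is independent of the indicators. Whenever it has size at most $r$, the simulated observations have the same conditional law under both distributions. ∎

## B Deferred mathematical arguments

### B.1 Proof of Theorem 3

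For $t\ge1$, let $F_t(g)$ be the set of edges with an endpoint within distance $t-1$ of $g$. The color $c_t(g)$ is the same in $G$ and in every subgraph containing $F_t(g)$.

**Lemma 9 (Covering a ball).** *For large $n$, any start, and any $u>0$, the probability that some edge of $F_t(g)$ is untraversed at $\tau_g(u)$ is at most*
$$2n(\ln n)^4e^{-u/t}+1/n .$$

*Proof.* By the strong Markov property we may start at $g$. Local times are evaluated at $\tau_g(u)$.

*One edge.* Let $e=xy\in F_t(g)$, where the *inner* endpoint $x$ is no farther from $g$ than the *outer* endpoint $y$. A shortest path from $g$ to $x$ avoids $e$, so their resistance is at most $t-1$ even in $G-e$.

Until it crosses $e$, the walk is the walk on $G-e$ killed at rate one at $x$ and at $y$. For $a\ge0$, equation (1) in the component of $g$ gives
$$\Pr(e\text{ untraversed},\,L_y\ge a)=\mathbb E_{G-e}\big[e^{-L_x-L_y};\,L_y\ge a\big]\le e^{-a}e^{-u/t}. \tag{3}$$
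This also holds when $x=g$, since then $L_x=u$.

*Edges of large resistance.* By Foster's theorem, at most $n(\ln n)^4$ edges have resistance above $(\ln n)^{-4}$. By (3) with $a=0$, they contribute at most $n(\ln n)^4e^{-u/t}$.

*Grouping the other edges.* Let $H$ be the graph formed by the remaining edges of $F_t(g)$. Pick a node of $H$, let $B_j$ be its ball of radius $j$ in $H$, and take the least $j$ with $|B_{j+1}|\le2|B_j|$. Then $j\le\log_2n$. Form a group from the edges meeting $B_j$, of which there are at most $2|B_j|^2$. Delete $B_j$ from $H$ and repeat.

This partitions the edges into at most $n$ nonempty groups $E_i$ with
$$\sum_i\sqrt{|E_i|}\le\sqrt2\,n .$$
Any two endpoints in one group are at resistance at most $2(\log_2n+1)(\ln n)^{-4}\le4(\ln n)^{-3}$.

*One group.* Let $x_*$ be the inner endpoint of some edge of $E_i$, and set $a=\frac12\ln|E_i|\le\ln n$. If an edge of $E_i$ is untraversed, one of three events occurs.

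1. $L_{x_*}\le a+1$. By (1) and Markov's inequality, this has probability at most $e^{a+1}e^{-u/t}=e\sqrt{|E_i|}\,e^{-u/t}$.
2. $L_{x_*}>a+1$, but $L_y<a$ for some endpoint $y$ in the group. Then $L_y<a$ already at $\tau_{x_*}(a+1)$. Apply (2) from the first visit to $x_*$. Since $(\sqrt{a+1}-\sqrt a)^2\ge1/(8\ln n)$, the probability is at most $ne^{-(\ln n)^2/32}$.
3. Some edge of $E_i$ is untraversed and its outer endpoint has local time at least $a$. By (3), this has probability at most $\sqrt{|E_i|}\,e^{-u/t}$.

Summing over groups gives at most $6ne^{-u/t}+n^2e^{-(\ln n)^2/32}$. Adding the edges of large resistance proves the lemma. ∎

*Proof of Theorem 3.* Put $t=T-1$ and
$$u=(1+\tfrac\varepsilon2)t\ln n,\quad u_1=(1+\tfrac\varepsilon3)t\ln n,\quad u_2=(1+\tfrac\varepsilon4)t\ln n,\quad K=\lceil u\deg v\rceil.$$
Extend each sampled walk indefinitely. The expected number of steps until its $K$th return to $v$ is at most $2m(u+1)$. By Markov's inequality, it needs more than $l$ steps with probability at most $(1+0.6\varepsilon)/(1+\varepsilon)\le1-\varepsilon/5$. So, except with probability $e^{-3}<0.05$, one of the $k$ views contains at least $K$ returns.

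Call a neighbor $g$ *resolved* by a walk if all of $F_t(g)$ is traversed by the $K$th return. Each of the following has probability $1-o(1)$, uniformly in the graph and in $g$.

- At the $K$th return, $L_v>u_1$. This follows from Chebyshev's inequality, since $L_v$ has mean at least $u$ and variance at most $u+1$.
- At $\tau_v(u_1)$, $L_g>u_2$. This follows from (2), since $\rho(v,g)\le1$.
- At $\tau_g(u_2)$, all of $F_t(g)$ has been traversed. This is Lemma 9.

Together these events imply that $g$ is resolved. The expected fraction of unresolved neighbors is thus $o(1)$. As $k$ is constant, with probability $1-o(1)$ every walk resolves at least a $1-\delta$ fraction of the neighbors.

The decoder takes a view with the most returns and evaluates $\Phi$ on its trace. With probability at least $0.9$, this view has at least $K$ returns and resolves a $1-\delta$ fraction of the neighbors. Each resolved neighbor is adjacent to $v$ in the trace and has its correct color there. Both the true and the computed mean put weight at least $1-\delta$ on the mean over resolved neighbors, so they differ by at most $\delta$. ∎

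### B.2 Proof of Theorem 4

**The graphs.** Put $\zeta=\varepsilon/100$. Let $1\le t\le n^\zeta$, and let $A,B$ be $r$-balanced with $N,R\le n^{1/4}$. Set
$$b=\Big\lfloor\frac{n^{1-2\zeta}}{NR}\Big\rfloor,\qquad W=\lceil\sqrt n\rceil,\qquad d+1=\lfloor(1-\zeta)\sqrt{2m}\rfloor .$$
From an array $z$, build a graph $G(z)$ as follows.

- The root $v$ is adjacent to $N$ *collectors* $g_1,\dots,g_N$.
- For each cell of row $i$, a separate path of $t-1$ edges hangs from $g_i$. Its far end receives one extra leaf exactly when the cell contains $1$. We call the path and its potential leaf a *stalk*. For $t=1$, the leaves attach directly to $g_i$. Collectors are not counted as stalk nodes.
- There is a clique on $d+1$ nodes, one of which is called $o$.
- Each of $W$ further nodes is adjacent to $o$ and to every collector.

The clique has at most $(1-\zeta)n$ nodes and $(1-\zeta)^2m$ edges. The rest has $o(n)$ nodes and edges, so Assumption 2 holds. The last item ensures that $\rho(o,g_i)\le2/W$.

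The rooted isomorphism type of $G(z)$ depends only on the multiset of row sums. Hence all arrays from $\mathcal D_A$ give copies of one rooted graph $G_A$, and all arrays from $\mathcal D_B$ give copies of one rooted graph $G_B$. A view is invariant under isomorphism, so we may draw a fresh array for each walk. This is the step that uses independent anonymization.

**Message passing reads the row sums.** Starting from the constant feature $1$, $t$ sum layers compute the number of length-$t$ walks from each node. From $g_i$, the walks that avoid all optional leaves contribute a constant $\kappa$, independent of $i$ and $z$. Every other walk goes straight to an optional leaf of row $i$. The value at $g_i$ is therefore
$$\kappa+Rb+\alpha_i, \tag{4}$$
where $\alpha_i$ is the element assigned to row $i$.

**Walks do not.** A *site* is a node of the graph built from the all-ones array. A walk started at an absent leaf returns the symbol $\bot$.

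**Lemma 10.** *Let $l\le(1-\varepsilon)2tm\ln n$ and $\eta=\min\{1,\,9\sqrt{NR}\,n^{-0.46\varepsilon}\}$. Fix a starting site. Put $j=1$ if it lies in a stalk and $j=0$ otherwise, and assume $j\le r$. The laws of the $l$-step trajectory under $\mathcal D_A$ and $\mathcal D_B$ are at total variation distance at most*
$$\Pr\big(\operatorname{Bin}(NR,\eta)>r-j\big)+2\exp(-n^{1/3}).$$

*Proof.* Set $u=(1-\varepsilon+5\zeta)t\ln n$ and $u^+=u+\zeta t\ln n$. Implied constants below depend only on $\varepsilon$.

*Step 1: the first $l$ steps end by $\tau_o(u)$.* After the first visit to $o$ and before $\tau_o(u)$, the walk makes $\operatorname{Poisson}(ud)$ excursions into the rest of the clique. Their numbers of steps are independent copies of $J=1+\operatorname{Geom}(1/d)$, with $\mathbb EJ=d+1$ and $\mathbb EJ^2\le2(d+1)^2$. Let $S$ be their total.

The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\mathbb Ee^{-\theta S}\le\exp(-\theta\,\mathbb ES+\theta^2ud\,\mathbb EJ^2/2)$ for $\theta\ge0$. Optimizing over $\theta$ yields
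$$\Pr\big(S\le(1-\zeta)ud(d+1)\big)\le e^{-\zeta^2ud/4}=e^{-\Omega(\sqrt n)}.$$
For large $n$ we have $(1-\zeta)ud(d+1)\ge(1-4\zeta)2mu>l$.

*Step 2: no collector reaches local time $u^+$ by then.* Before the first visit to $o$, the local time at a collector is dominated by an exponential of mean $2/W$. It exceeds $\frac12\zeta t\ln n$ with probability $e^{-\Omega(W)}$. By (2), its further increase up to $\tau_o(u)$ reaches $u+\frac12\zeta t\ln n$ with probability $e^{-\Omega(W)}$.

Take a union bound over the collectors and combine it with Step 1. For every array, except with probability $\exp(-n^{1/3})$, the first $l$ steps end while all collectors have local time below $u^+$.

*Step 3: reduction to independent erasures.* Give each directed edge $(x,y)$ of the all-ones graph an independent rate-one Poisson process, independent of the array. A walk at $x$ jumps to $y$ when $L_x$ reaches a point of this process. Points on absent edges are ignored. This constructs the walks on all graphs $G(z)$ simultaneously.

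Consider a cell $c$ in row $i$ whose stalk does not contain the start. Let $E_c$ be the value of $L_{g_i}$ when the process on the edge into its potential leaf first rings. The variable $E_c$ depends only on the processes of that stalk's edges, including its edge from $g_i$. In particular, it does not depend on whether the leaf is present.

When the leaf is present, $E_c$ is the local time at $g_i$ before hitting a node at resistance $t$. So the variables $E_c$ are independent exponentials of mean $t$.

Call $c$ *hidden* if $E_c>u^+$. Cells are hidden independently with probability
$$q=e^{-u^+/t}=n^{-1+0.94\varepsilon}.$$
If the start lies in a stalk, declare its entire block visible instead.

Until a collector reaches local time $u^+$, the trajectory is a function of the Poisson processes and the visible bits. Given the set of hidden cells, the processes remain independent of the array. The stopped trajectory can therefore be simulated from the array with its hidden cells erased.

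*Step 4: the erased arrays are close.* We have $qb\ge n^{0.92\varepsilon}/(2NR)$. If $qb<1$, then $\eta=1$ and the required bound on a single block is trivial. Otherwise, let $U\sim\operatorname{Bin}(2b+1,q)$ count the hidden cells of a block. Chebyshev's inequality gives $\Pr(U<qb)\le2/(qb)$. By Lemma 7, the erased heavy and light blocks are at distance at most
$$\min\Big\{1,\ \frac3{\sqrt{qb}}+\frac2{qb}\Big\}\le\eta .$$
Apply Lemma 8, and add the exceptional probability of Step 2 once for each distribution. ∎

*Proof of Theorem 4.* Take $t=T-1$, $r=\lceil n^{\varepsilon/11}\rceil$, and the pair from Lemma 6. Then $N\le R=r^{2+o(1)}\le n^{1/4}$. Let $\chi$ indicate that the value (4) lies in $\kappa+Rb+A$. The root's neighbors are exactly the collectors, so $\Phi(G_A,v)=1$ and $\Phi(G_B,v)=0$.

Since $5/11<0.46$,
$$\Pr\big(\operatorname{Bin}(NR,\eta)\ge r\big)\le\Big(\frac{eNR\eta}r\Big)^r\le\big(r^{5+o(1)}n^{-0.46\varepsilon}\big)^r\le e^{-3r}.$$
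By Lemma 10, the distance for one walk from any site is at most
$$e^{-3r}+2\exp(-n^{1/3})\le2e^{-3r}. \tag{5}$$
The distance for $k\le e^r$ independent views from $v$ is at most $2e^{-2r}=o(1)$. ∎

### B.3 Proofs of the corollaries

*Corollary 4.1.* For the upper bound, repeat the proof of Theorem 3 with $t=T$, applying Lemma 9 to $v$ itself at local time $u_1$. With probability at least $0.9$, the selected trace contains $F_T(v)$ and so gives the correct color.

For the lower bound, take $t=T$, $N=R=1$, $r=0$, $A=\{0\}$ and $B=\{1\}$. Root both graphs at their only collector. Its $T$-round colors differ by (4). Lemma 10 bounds the distance for one view by $O(n^{-0.46\varepsilon})$, so the distance for $n^{\varepsilon/3}$ views is $o(1)$. ∎

*Corollary 4.2.* Use the graphs of Theorem 4 with $T=2$. They have equally many leaves, because $A$ and $B$ have equal sums. Their non-collector nodes thus have the same degree histogram, while their collectors do not.

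Set $h(\bot)=0$. Then $\Psi(G_A)$ is the sum, over all sites, of the expected encoding under $\mathcal D_A$, and similarly for $B$. By (5), the difference is at most $4ne^{-3r}\le e^{-r}$. ∎

*Corollary 4.3.* Take $t=1$, $r=\lfloor0.1\varepsilon\log_2n\rfloor$ and $R=r+1$. Give each $\alpha\in\{0,\dots,R\}$ multiplicity $\binom R\alpha$, placing even values in $A$ and odd values in $B$. Then $N=2^r$. The pair is $r$-balanced because the $R$th finite difference of a polynomial of degree at most $r$ vanishes.

The collectors have degrees $1+W+Rb+\alpha$, which are all even in one graph and all odd in the other. For large $n$, $NR\eta\le n^{-0.3\varepsilon}$. Lemma 10 bounds the distance for one view by
$$n^{-0.3\varepsilon(r+1)}+2\exp(-n^{1/3})=n^{-\Omega_\varepsilon(\log n)}.\qquad∎$$

### B.4 Proof of Theorem 5

**The graphs.** Take the pair from Lemma 6, and now set
$$d=\min\Big\{\Big\lfloor\frac{2m}n\Big\rfloor,\Big\lfloor\frac n{r^{12}}\Big\rfloor\Big\},\qquad b=\Big\lfloor\frac n{30dNR}\Big\rfloor .$$
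We have $d\ge2$, $d\ge m/(nr^{12})$ and $NR\le r^{4+o(1)}$. For large $r$, it follows that
$$b\ge r^7,\qquad\frac{bd^2}8\ge\frac{nd}{480NR}\ge\frac m{r^{17}}. \tag{6}$$

Join the root to $N$ collectors. For each cell of row $i$, build a *gadget* from four new sets $X,Y,X',Y'$ of $d$ nodes each.

1. Insert all edges between $X$ and $Y$, and all edges between $X'$ and $Y'$.
2. Choose a *special* edge $xy\in X\times Y$ and an edge $x'y'\in X'\times Y'$. Replace them by $xy'$ and $x'y$.
3. Join $g_i$ to all of $X$, and join one new node to all of $X'$.
4. Give the nodes of $Y'$ the cell's bit as their feature.

All other features are $0$. The graph is connected and bipartite. There are at most $n/(10d)$ gadgets, each with $4d+1$ nodes and $2d^2+2d$ edges. The totals are at most $1+N+n/2\le n$ nodes and $N+0.6m\le m$ edges.

Each gadget with bit $1$ contributes exactly one length-two walk from its collector to a node with feature $1$. Two sum layers therefore compute the row sums at the collectors. Averaging the indicator of $Rb+A$ gives output $1$ under $\mathcal D_A$ and output $0$ under $\mathcal D_B$.

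The rooted isomorphism type again depends only on the multiset of row sums. For each run we may thus draw a fresh array, and independent uniformly random special edges.

**A run opens few gadgets.** Call a gadget *opened* once $xy'$ or $x'y$ is probed. Let these edges inherit the ports of $xy$ at $x$ and at $y$. Since $\deg y'=\deg y$ and $\deg x'=\deg x$, an unopened gadget answers probes exactly as the intact complete bipartite graph on $X\cup Y$ would. Conditional on the port numberings of that graph and on the transcript, its special edge is uniform among its unprobed edges.

Consider a run of $l\le m/r^{17}$ probes. Call an opening *early* if at most $d^2/2$ edges of the gadget were probed before it. Each probe causes an early opening with conditional probability at most $2/d^2$. By (6), the number of early openings is dominated by a binomial variable of mean at most $b/4$. By the Chernoff bound, it exceeds $3b/4$ with probability at most $e^{-b/4}$.

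There are at most $2l/d^2\le b/4$ other openings. So, except with probability $e^{-b/4}$, the run opens at most $b$ gadgets.

**Few openings reveal little.** The transcript depends on a cell's bit only after its gadget is opened. Given the heavy indicators, the blocks are independent and the cells in each block are exchangeable. A run with at most $b$ openings can therefore be simulated from the first $b$ cells of every block: answer the $s$th opening in a block with that block's $s$th bit.

This observation hides $b+1$ cells per block. Lemmas 7 and 8 apply with $\eta=3/\sqrt b\le3r^{-3.5}$. For large $r$, the distance for one run is at most
$$\Big(\frac{eNR\eta}r\Big)^r+2e^{-b/4}\le\big(r^{-1/2+o(1)}\big)^r+2e^{-b/4}\le e^{-2r}.$$

The bound holds for every strategy, including one chosen from earlier transcripts. Coupling the runs one after another bounds the distance for $e^r$ runs by $e^{-r}$. ∎
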